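\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title{The ANOVA theorem for brain networks:\\ a short proof and its exact range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Groups of brain networks can be compared with the analysis of variance (ANOVA) test of Fraiman and Fraiman. Their main theorem says that the test statistic is centred and asymptotically normal under the null hypothesis, and tends to $-\infty$ under any alternative. The theorem cannot be proved as printed: normality is false for groups of equal size, and consistency is false for groups in fixed unequal proportions. In this paper, we prove the first assertion in full, and the other two under conditions that we show to be necessary. The proof is short. One expansion of the statistic gives all three assertions, with no binomial moments and no independence between links. It also gives the normalization constant in closed form.

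\medskip
\noindent\textbf{Keywords:} Brain networks, samples of networks, ANOVA test, Hoeffding decomposition.
\end{abstract}

\section{Introduction}

A neuroimaging study often summarizes each subject by a network whose nodes are brain regions. Deciding whether patients and controls differ then becomes a testing problem for samples of networks. Tests have been built from the geometry of graph Laplacians~\cite{ginestet}, and from norms and spectra of adjacency matrices~\cite{gvl,chen}. Fraiman and Fraiman~\cite{ff} proposed a statistic $T$ based on the edit distance. Theorem~1 of their paper makes three assertions: $T$ has mean zero under the null hypothesis, it is asymptotically Normal$(0,1)$ as the smallest group grows, and it tends to $-\infty$ under the alternative. Their argument goes through a list of covariances of polynomials in binomial variables and a classification of quadric surfaces. We know of no other proof.

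The second and third assertions need hypotheses that are missing from~\cite{ff}, and we give a counterexample to each. So we do not prove the printed statement. We find exactly the sample sizes for which each assertion holds, and we prove it for all of them with one short argument.

The tools are classical. We write the statistic as a weighted sum of pairwise distances and split it into a constant, a linear part and a quadratic part. This is Hoeffding's decomposition~\cite{hoeffding}, which Pinheiro, Pinheiro and Sen~\cite{pps,psp} applied to ANOVA with the Hamming distance. Weighted sums of within-group distances also define the multi-response permutation procedures~\cite{mbj}, whose null limits are known to be non-normal in some cases~\cite{mielke,dp}. Our contribution is the application to $T$, with the resulting conditions and counterexamples, which we have not seen elsewhere. No result of these papers is used in the proofs.

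The paper has the following plan. Section~2 defines the test and states the results. Section~3 presents the two counterexamples, and Section~4 discusses the proof and the choice of sample sizes. The proofs are in the Appendix.

\section{Network Theory Framework}

We fix a finite set of nodes, with $L$ possible links. A network is a vector $G\in\{0,1\}^L$ with one coordinate $G(e)$ for each link $e$, and averages of networks lie in $[0,1]^L$. The edit distance is $d(G,H)=\sum_e|G(e)-H(e)|$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean product and norm, and $\one$ for the vector of ones.

\begin{definition}
For a sample $G_1,\dots,G_n$, the \emph{average network} is $\M=\frac1n\sum_iG_i$, and the \emph{average distance} to $H\in[0,1]^L$ is $\overline d_G(H)=\frac1n\sum_i d(G_i,H)$.
\end{definition}

\subsection{Detecting network differences}

Let $G_1,\dots,G_n$ be independent networks, divided into $m\ge2$ groups with index sets $I_1,\dots,I_m$ of sizes $n_k\ge2$. The networks of group $k$ have a common law with mean $p_k\in[0,1]^L$. These laws are arbitrary, so the links of a network may be dependent. We write $\M_k$ and $\overline d_{G^k}$ for the average network and average distance of group $k$, and keep $\M$ and $\overline d_G$ for the pooled sample. Put
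\[
K=\min_k n_k,\qquad N=\max_k n_k,\qquad S=\sum_k\sqrt{n_k}.
\]
Unless we say otherwise, limits are taken along a sequence of sample sizes with $K\to\infty$, while $m$, $L$ and the laws stay fixed.

The null hypothesis is $\mathrm H_0:p_1=\dots=p_m=:p$, and the statistic of~\cite{ff} is
\begin{equation}\label{T}
T=\frac{\sqrt m}{a}\,Z,\qquad
Z=\sum_{k=1}^m\sqrt{n_k}\left(\frac{n_k}{n_k-1}\,\overline d_{G^k}(\M_k)-\frac{n}{n-1}\,\overline d_G(\M_k)\right).
\end{equation}
Under $\mathrm H_0$ the normalization is $a=\sqrt{m\Var Z}$, as in~\cite[A1.3]{ff}. We exclude the case $p\in\{0,1\}^L$, in which all networks coincide and $T=0/0$. Under an alternative, $a$ may be any positive value obtained by evaluating $\sqrt{m\Var Z}$ at a null model, fixed or fitted to the data. The test rejects when $T$ is below a negative threshold.

The behaviour of $T$ depends on the quantities
\begin{equation}\label{bmu}
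b_k=\frac{n-S\sqrt{n_k}}{n-1},\qquad
\mu=\frac1{n-1}\sum_{k,l}\sqrt{n_k}\,n_l\,\ip{\one-2p_k}{p_k-p_l},
\end{equation}
and, under $\mathrm H_0$, on $v_k=\Var d(G_i,p)$ for $i\in I_k$. The following theorem is the corrected form of \cite[Theorem~1]{ff} (see Appendix A1 for the proof).

\begin{theorem}\label{main}
The statistic $T$ has the following properties.
\begin{enumerate}
\item[i)] Under $\mathrm H_0$, $\E T=0$ for all sample sizes.
\item[ii)] Under $\mathrm H_0$, $T$ converges in law to Normal$(0,1)$ provided that
\begin{equation}\label{A}
K\sum_k b_k^2v_k\to\infty.\tag{A}
\end{equation}
\item[iii)] Under an alternative, $T\to-\infty$ in probability provided that $\mu\to-\infty$. This holds for every alternative when
\begin{equation}\label{B}
N/K\to1.\tag{B}
\end{equation}
\end{enumerate}
\end{theorem}

The added conditions cannot be weakened (see Appendix A2).

\begin{theorem}\label{sharp}
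The conditions in Theorem~\ref{main} are necessary, in the following sense.
\begin{enumerate}
\item[(a)] If $\mathrm H_0$ holds and \eqref{A} fails, then $T$ does not converge in law to Normal$(0,1)$.
\item[(b)] If \eqref{B} fails, there is an alternative under which $T\to+\infty$ in probability along a subsequence.
\item[(c)] Suppose $a$ is computed from a fixed null model with all $v_k>0$. Then, under any given alternative, $T\to-\infty$ in probability only if $\mu\to-\infty$.
\end{enumerate}
\end{theorem}

When all $v_k$ are positive, condition \eqref{A} says just that $(N-K)/\sqrt K\to\infty$ (see A1.3). For independent links, all $v_k$ are positive as soon as one link has probability other than $0$, $1/2$ or $1$.

\section{Examples}

\textit{\textbf{Example 1} (equal groups).} Suppose that $\mathrm H_0$ holds, the links are independent and all groups have size $K$. Then every $b_k$ is zero, so \eqref{A} fails. Put $\lambda_e=p(e)(1-p(e))$ and $\tau=\sum_e\lambda_e^2$. In Appendix A3 we show that
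\begin{equation}\label{chi}
T\ \longrightarrow\ \frac{\sum_e\lambda_e\,(m-1-X_e)}{\sqrt{2(m-1)\tau}}\quad\text{in law},
\end{equation}
where the $X_e$ are independent $\chi^2_{m-1}$ variables. This limit is bounded above, so it is not normal. For one link and two groups it is $(1-\chi^2_1)/\sqrt2$. The event $T<-3$ then has limiting probability about $0.022$, against the normal value $0.00135$.

The argument in \cite[A1.2]{ff} adds the $m$ asymptotically normal terms of $Z$. For equal groups their leading fluctuations cancel and $a\to0$, so the argument says nothing about $Z/a$.

Normality can still come from a large number of links, as it does for other quadratic statistics~\cite{cq,gvl}. We also show in A3 that, in this example, $T$ tends to Normal$(0,1)$ if the networks grow so that $\tau^{-3/2}\sum_e\lambda_e\to0$, whatever the values of $K\ge2$. This suggests why the simulations of~\cite{ff}, which have 120 possible links, look close to normal.

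\medskip
\noindent\textit{\textbf{Example 2} (unequal groups).} Take two groups of sizes $K$ and $4K$. Let each link have probability $x=0.2$ in the first group and $y=0.1$ in the second, so that the pooled link frequency tends to $0.12$. By the law of large numbers, the four average distances in \eqref{T}, divided by $L$, tend to $0.32$, $0.272$, $0.18$ and $0.196$. Hence
\[
\frac{Z}{L\sqrt K}\ \longrightarrow\ (0.32-0.272)+2\,(0.18-0.196)=0.016>0 .
\]
Since $a$ is bounded (see A1.3), $T\to+\infty$. The mean networks differ, and yet the power of the test tends to zero.

For general $x$ and $y$, the mean of $Z$ is
\[
\mu=\frac{2LK^{3/2}}{5K-1}\,(x-y)(1-4x+2y).
\]
It vanishes on two lines that cross at $(1/2,1/2)$. The argument in \cite[A1.4]{ff} checks the sign only at $(1/2,1/2\pm\epsilon)$. Passing from one of these points to the other crosses both lines at once, so the change of sign is missed.

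\section{Discussion}

\subsection{The proof}

The argument of~\cite{ff} treats the within-group and pooled distances separately. It must then track their covariances, using binomial moments up to order four. We combine the two distances before taking any expectation, and obtain one array of coefficients whose rows sum to zero. The row sums give i). The column sums give the linear term in ii). The mean $\mu$ gives iii), because under \eqref{B} its leading term is minus a sum of squares. Theorem~\ref{main} thus needs only second moments and the central limit theorem for i.i.d.\ variables.

\subsection{Sample size}

Suppose all $v_k$ are positive. By Theorems~\ref{main} and~\ref{sharp}, the three assertions of~\cite{ff} hold together exactly when
\[
\sqrt K\ \ll\ N-K\ \ll\ K .
\]
With equal groups the test is consistent, but a large $K$ alone does not justify normal quantiles. With fixed unequal proportions the normal quantiles are asymptotically correct, but some alternatives go undetected.

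The second difficulty comes from the weights $\sqrt{n_k}$ in \eqref{T}. With weights $n_k$, the calculation that gives $\mu$ gives instead $-\frac{2}{n-1}\sum_{k<l}n_kn_l\|p_k-p_l\|^2$, which is negative under every alternative. The resulting statistic is a centred version of the one in~\cite{mbj}.

\section*{Appendix}

\subsection*{A1- Proof of Theorem~\ref{main}}

\subsubsection*{Notation and the expansion of $Z$}

Let $\delta(x,y)=\ip{\one}{x+y}-2\ip{x}{y}$. This function is affine in each argument, and $d(G,H)=\delta(G,H)$ for $G\in\{0,1\}^L$ and $H\in[0,1]^L$. Hence $d(G_j,\M_k)=\frac1{n_k}\sum_{i\in I_k}d(G_i,G_j)$. Substituting in \eqref{T} and using $d(G_i,G_i)=0$, we get
\begin{equation}\label{pair}
Z=\sum_{i\ne j}c_{ij}\,\delta(G_i,G_j),\qquad
c_{ij}=\frac1{\sqrt{n_k}}\left(\frac{1_{\{j\in I_k\}}}{n_k-1}-\frac1{n-1}\right)\quad(i\in I_k).
\end{equation}
For $i\in I_k$, summing over $j\neq i$ gives
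\begin{equation}\label{sums}
\sum_j c_{ij}=0,\qquad
\sum_j c_{ji}=\frac1{\sqrt{n_k}}-\frac{S-1/\sqrt{n_k}}{n-1}=\frac{b_k}{\sqrt{n_k}},\qquad
\sum_j c_{ij}^2=\frac1{n_k}\Big(\frac1{n_k-1}-\frac1{n-1}\Big).
\end{equation}
Put $\xi_i=G_i-\E G_i$ and $h_i=\one-2\E G_i$. Expanding $\delta$ in \eqref{pair} around the means, we obtain
\begin{equation}\label{dec}
Z=\mu+\Lambda+Q,\qquad
\Lambda=\sum_{i\ne j}(c_{ij}+c_{ji})\ip{h_j}{\xi_i},\qquad
Q=-2\sum_{i\ne j}c_{ij}\ip{\xi_i}{\xi_j}.
\end{equation}
Here the constant term is $\sum c_{ij}\,\delta(\E G_i,\E G_j)$. To see that it is the $\mu$ of \eqref{bmu}, subtract $\delta(\E G_i,\E G_i)$ in row $i$, which is allowed because the row sums to zero, and use $\delta(p_k,p_l)-\delta(p_k,p_k)=\ip{\one-2p_k}{p_l-p_k}$.

The $\xi_i$ are independent and centred. So the products $\ip{\xi_i}{\xi_j}$, $i<j$, are centred, and uncorrelated with each other and with $\Lambda$. They are bounded by $L$ in absolute value, and \eqref{sums} gives
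\begin{equation}\label{Q}
\E Q^2=4\sum_{i<j}(c_{ij}+c_{ji})^2\,\E\ip{\xi_i}{\xi_j}^2\le 8L^2\sum_{i\neq j}c_{ij}^2\le\frac{8mL^2}{K-1}.
\end{equation}

\subsubsection*{A1.1- Proof of i: the mean}

By \eqref{dec}, $\E Z=\mu$, and $\mu=0$ under $\mathrm H_0$. \qed

\subsubsection*{A1.2- Proof of ii: the normal limit}

Under $\mathrm H_0$ all $h_j$ equal $h=\one-2p$. By \eqref{sums},
\begin{equation}\label{lin}
\Lambda=\sum_k b_k\ip{h}{U_k},\qquad U_k=\frac1{\sqrt{n_k}}\sum_{i\in I_k}\xi_i .
\end{equation}
Since $d(G_i,p)=\delta(p,p)+\ip{h}{\xi_i}$, the variance of $\ip{h}{U_k}$ is $v_k$, and that of $\Lambda$ is $s^2=\sum_kb_k^2v_k$. Terms with $v_k=0$ vanish almost surely. The remaining variables $\ip{h}{U_k}/\sqrt{v_k}$ are independent. By the central limit theorem, their characteristic functions tend to $e^{-t^2/2}$ uniformly on bounded intervals. Now $\Lambda/s$ is a linear combination of them whose squared coefficients add up to one, so $\Lambda/s$ tends to Normal$(0,1)$.

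Condition \eqref{A} says that $Ks^2\to\infty$, so $\E Q^2/s^2\to0$ by \eqref{Q}. Hence $T=(\Lambda+Q)/\sqrt{s^2+\E Q^2}$ has the same limit as $\Lambda/s$. \qed

\subsubsection*{A1.3- The value of $a$}

For $i\in I_k$, the inequality $S\le\sqrt{mn}$ gives
\[
\sum_{j\ne i}\big(|c_{ij}|+|c_{ji}|\big)\le\frac3{\sqrt{n_k}}+\frac S{n-1}\le\frac{3+2\sqrt m}{\sqrt{n_k}} .
\]
Since $|\ip{h_j}{\xi_i}|\le L$, summing the variances of the $n$ independent terms of $\Lambda$ gives $\E\Lambda^2\le mL^2(3+2\sqrt m)^2$. With \eqref{Q}, this gives a constant $C=C(m,L)$ such that
\begin{equation}\label{bound}
\Var Z\le C\quad\text{and}\quad a\le\sqrt{mC},\qquad\text{for all laws and all sample sizes.}
\end{equation}

Theorem~\ref{main} needs nothing more about $a$, but its exact value is now easy to obtain. Under $\mathrm H_0$ we have $a^2/m=\sum_kb_k^2v_k+\E Q^2$, which is positive because the within-group terms of \eqref{Q} are. Also
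\[
\sum_kb_k^2=\frac{n(mn-S^2)}{(n-1)^2},\qquad
\sum_{i\ne j}c_{ij}c_{ji}=\sum_k\frac1{n_k-1}-\frac{2m}{n-1}+\frac{S^2-m}{(n-1)^2}.
\]
If the groups share a covariance matrix $\Sigma$, put $v=\ip{h}{\Sigma h}$ and $\tau=\operatorname{tr}\Sigma^2=\E\ip{\xi_1}{\xi_2}^2$. Then
\begin{equation}\label{a}
\frac{a^2}m=\frac{n(mn-S^2)}{(n-1)^2}\,v+4\left(\sum_k\frac2{n_k-1}-\frac{3m}{n-1}+\frac{S^2-m}{(n-1)^2}\right)\tau .
\end{equation}
For independent links, the case computed in~\cite{ff}, $v=\sum_e\lambda_e(1-2p(e))^2$ and $\tau=\sum_e\lambda_e^2$.

Finally, $mn-S^2=\sum_{k<l}(\sqrt{n_k}-\sqrt{n_l})^2$ and $N\le n\le mN$. So, up to positive factors depending only on $m$,
\begin{equation}\label{order}
\sum_kb_k^2\asymp\big(1-\sqrt{K/N}\big)^2\asymp(1-K/N)^2 .
\end{equation}
For $N>K$, the reciprocal of $\sqrt K(1-K/N)$ is $1/\sqrt K+\sqrt K/(N-K)$. Thus, when all $v_k>0$, condition \eqref{A} is equivalent to $(N-K)/\sqrt K\to\infty$.

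\subsubsection*{A1.4- Proof of iii: consistency}

If $\mu\to-\infty$, then \eqref{bound} and Chebyshev's inequality give $Z\to-\infty$, and hence $T\to-\infty$, in probability. Under \eqref{B}, we have $n_k/K\to1$ and $n_l/(n-1)\to1/m$. Pairing the terms $(k,l)$ and $(l,k)$ in \eqref{bmu}, we get
\[
\frac{\mu}{\sqrt K}\ \longrightarrow\ -\frac2m\sum_{k<l}\|p_k-p_l\|^2,
\]
which is negative under every alternative. \qed

\medskip
When $a$ is not random, $\mu\to-\infty$ also gives $\E T=\sqrt m\,\mu/a\to-\infty$. This is the form of consistency considered in \cite[A1.4]{ff}.

\subsection*{A2- Proof of Theorem~\ref{sharp}}

\subsubsection*{A2.1- Proof of (a)}

Take a subsequence along which $K\sum_kb_k^2v_k$ is bounded. By \eqref{Q}, $K\Var Z$ is bounded too. After refining the subsequence and relabelling the groups, we may assume that $n_1=K$ and that
\[
\sqrt{K/n_k}\to\gamma_k,\qquad n_k/n\to w_k,\qquad K\Var Z\to\sigma^2,\qquad \sqrt K\,b_k\to\beta_k\ \text{ if }v_k>0,
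\]
all limits being finite. Put $\beta_k=0$ if $v_k=0$. With $R_k=\frac1{n_k}\sum_{i\in I_k}\|\xi_i\|^2$, the definition of $Q$ reads
\[
Q=-\sum_k\frac2{\sqrt{n_k}}\left(\frac{n_k(\|U_k\|^2-R_k)}{n_k-1}-\frac{\sum_l\sqrt{n_kn_l}\,\ip{U_k}{U_l}-n_kR_k}{n-1}\right).
\]
Each $R_k$ tends to a constant in probability. The $U_k$ tend jointly in law to independent centred Gaussian vectors $Y_k$. By \eqref{lin}, $\sqrt K Z$ therefore tends in law to
\[
X=\mathrm{const}+\sum_k\beta_k\ip{h}{Y_k}-2\sum_k\gamma_k\Big(\|Y_k\|^2-\sum_l\sqrt{w_kw_l}\,\ip{Y_k}{Y_l}\Big).
\]
The quadratic terms involving only $Y_1$ add up to $-2(1-w_1)\|Y_1\|^2$. This is not identically zero, because $w_1\le1/2$ and $p\notin\{0,1\}^L$. So $X$ is a polynomial of degree exactly two in independent standard normal variables. After a rotation,
\[
X=\mathrm{const}+\sum_r(\alpha_rg_r^2+\eta_rg_r),\qquad\alpha_1\neq0,
\]
with independent standard normal $g_r$. Consequently $\E e^{X/\alpha_1}=\infty$.

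If $T$ tended to Normal$(0,1)$, then $\sqrt KZ=\sqrt{K\Var Z}\;T$ would tend to Normal$(0,\sigma^2)$. All exponential moments of that law are finite, a contradiction. \qed

\subsubsection*{A2.2- Proof of (b)}

Take a subsequence along which $\sqrt{K/N}\le\theta<1$ and, after relabelling, $n_1=K$. Put $\epsilon=(1-\theta)/(8m)$. Let one link have probability $1/4+\epsilon$ in group 1 and $1/4$ in the other groups, and let all other links be absent. By \eqref{bmu},
\[
\mu=\frac{\epsilon\sqrt K}{2(n-1)}\sum_{l\ge2}\Big(n_l-\sqrt{Kn_l}-4\epsilon n_l\Big)
\ge\frac{\epsilon\sqrt K}{2(n-1)}\big((1-\theta)N-4\epsilon mN\big)\ge2\epsilon^2\sqrt K .
\]
Here we used that each $n_l-\sqrt{Kn_l}$ is nonnegative, and that it is at least $(1-\theta)N$ for the largest group. By \eqref{bound}, $T\to+\infty$ in probability. \qed

\subsubsection*{A2.3- Proof of (c)}

Suppose that $\mu$ is bounded below along a subsequence. By A1.4, no further subsequence has $N/K\to1$. So \eqref{order} and $a^2\ge m\sum_kb_k^2v_k$ show that $a$ is eventually bounded away from zero. Since $Z-\mu$ has mean zero and bounded variance, $T$ is bounded below in probability along the subsequence. \qed

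\subsection*{A3- Example 1}

We have $\overline d_{G^k}(\M_k)=\delta(\M_k,\M_k)$ and $\overline d_G(\M_k)=\delta(\M,\M_k)$. For equal groups $\M=\frac1m\sum_k\M_k$, so
\[
\sum_k\delta(\M,\M_k)=m\,\delta(\M,\M),\qquad
\sum_k\delta(\M_k,\M_k)=m\,\delta(\M,\M)-2\sum_k\|\M_k-\M\|^2 .
\]
Substituting in \eqref{T} gives $\sqrt KZ=\sum_eW_e$, where
\[
W_e=\frac{2K}{K-1}\left(\frac{(m-1)n}{n-1}\,\M(e)\big(1-\M(e)\big)-K\sum_k\big(\M_k(e)-\M(e)\big)^2\right).
\]
The $W_e$ are independent, and they are centred by Theorem~\ref{main}~i) applied to one link. By the central limit theorem, $W_e$ tends in law to $2\lambda_e(m-1-\chi^2_{m-1})$. Since $S^2=mn$, formula \eqref{a} gives
\[
K\Var Z=\frac{8(m-1)\,Kn}{(K-1)(n-1)}\,\tau\ \longrightarrow\ 8(m-1)\tau,
\]
and \eqref{chi} follows.

Now let $L$, $p$ and $K\ge2$ vary, with $m$ fixed. In the expansion of $\E\big(\sum_{i\in I_k}\xi_i(e)\big)^6$, each nonzero term has at most three distinct indices and absolute value at most $\lambda_e$. Hence $K^3\,\E(\M_k(e)-p(e))^6\le3^6\lambda_e$. Moreover,
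\[
\sum_k\big(\M_k(e)-\M(e)\big)^2\le\sum_k\big(\M_k(e)-p(e)\big)^2,\qquad
\E\big[\M(e)^3(1-\M(e))^3\big]\le\E\big[\M(e)(1-\M(e))\big]\le\lambda_e .
\]
So $\E|W_e|^3\le C_m\lambda_e$, with $C_m$ depending only on $m$, while $\sum_e\Var W_e=K\Var Z\ge8\tau$. By Lyapunov's central limit theorem, $T$ tends to Normal$(0,1)$ whenever $\tau^{-3/2}\sum_e\lambda_e\to0$. \qed

\begin{thebibliography}{99}

\bibitem{ginestet} C.~E. Ginestet, J.~Li, P.~Balachandran, S.~Rosenberg and E.~D. Kolaczyk. Hypothesis testing for network data in functional neuroimaging. \emph{Ann. Appl. Stat.} 11 (2017), 725--750.

\bibitem{gvl} D.~Ghoshdastidar and U.~von Luxburg. Practical methods for graph two-sample testing. arXiv:1811.12752 (2018).

\bibitem{chen} L.~Chen, N.~Josephs, L.~Lin, J.~Zhou and E.~D. Kolaczyk. A spectral-based framework for hypothesis testing in populations of networks. arXiv:2011.12416 (2020).

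\bibitem{ff} D.~Fraiman and R.~Fraiman. Statistical comparison of brain networks. arXiv:1707.01585 (2017). Journal version: An ANOVA approach for statistical comparisons of brain networks, \emph{Sci. Rep.} 8 (2018). Our comments and section references concern the arXiv text.

\bibitem{hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19 (1948), 293--325.

\bibitem{pps} H.~P. Pinheiro, A.~Pinheiro and P.~K. Sen. Comparison of genomic sequences using the Hamming distance. \emph{J. Statist. Plann. Inference} 130 (2005), 325--339.

\bibitem{psp} A.~Pinheiro, P.~K. Sen and H.~P. Pinheiro. Decomposability of high-dimensional diversity measures: quasi-$U$-statistics, martingales and nonstandard asymptotics. \emph{J. Multivariate Anal.} 100 (2009), 1645--1656.

\bibitem{mbj} P.~W. Mielke, K.~J. Berry and E.~S. Johnson. Multi-response permutation procedures for a priori classifications. \emph{Comm. Statist. Theory Methods} 5 (1976), 1409--1424.

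\bibitem{mielke} P.~W. Mielke. On asymptotic non-normality of null distributions of MRPP statistics. \emph{Comm. Statist. Theory Methods} 8 (1979), 1541--1550.

\bibitem{dp} M.~Denker and M.~L. Puri. Asymptotic behavior of multi-response permutation procedures. \emph{Adv. in Appl. Math.} 9 (1988), 200--210.

\bibitem{cq} S.~X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38 (2010), 808--835.

\end{thebibliography}

\end{document}
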